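# Learning the Optimal Ranking of an Assortment from the Clicks of Hooked Customers

Claude

*Autonomous unpublished manuscript*

We study the window-shopper model of Ferreira, Parthasarathy and Sekar, in which a customer leaves a site unless she likes a product within a hidden first impression window that may be correlated with her tastes. Existing learning algorithms guarantee a fraction 1/2 or 1 − 1/e of optimal engagement. We show that the full optimum can be learned from the clicks that customers make after they are hooked, and we determine how many customers this takes. If those clicks are unbiased, then $\tilde\Theta(n\min\{n,1/\epsilon\}/\epsilon^2)$ customers are necessary and sufficient to rank $n$ products within $\epsilon$ of the optimum. Our main result lets earlier clicks distort later ones through unknown, customer-specific bias functions of bounded strength. For any fixed nonzero bound the answer is $n^{\Theta(\log(1/\epsilon))}$, which is polynomial at every fixed accuracy. For small bias $\beta$, the exponent of $n$ is $\Theta(1+\log(1/\epsilon)/\log(1/\beta))$. The guarantees concern the number of customers, not running time, and place no restriction on the joint distribution of tastes and windows.

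*Key words:* Online Learning, Product Ranking, Sample Complexity, Click Bias

## 1. Introduction

An online retailer that changes its assortment often must learn how to order it from a limited number of visitors. Ferreira, Parthasarathy and Sekar (2022), henceforth FPS, model these visitors as window shoppers. Each inspects the first few products, is *hooked* if she clicks on one, and otherwise leaves. A hooked customer keeps browsing, and each click may change her appetite for later products. The retailer wants the ranking that hooks the most customers.

FPS learn nearly half of the optimal engagement from $\tilde O(n^3/\epsilon^2)$ customers, and later work raises the fraction to $1-1/e$. These benchmarks come from the NP-hardness of the offline problem. On the same grounds, FPS argue that the optimal ranking cannot be identified from polynomially many samples and that linear regret is unavoidable.

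NP-hardness, however, limits computation rather than information. A retailer with a hundred products may be willing to solve a hard optimization problem, but it cannot lengthen the selling season. We therefore ask how many *customers* it takes to learn the optimal ranking.

The algorithms of FPS use only the first click. Later clicks are hard to use for two reasons. They are *censored*, because only customers hooked by the displayed ranking produce them. They are also *biased*, so that what a hooked customer clicks on is not what would have hooked her. Our contributions are as follows.

First, we overcome censoring. With unbiased clicks, an $\epsilon$-optimal ranking can be learned from $\tilde O(n/\epsilon^3)$ customers, or $\tilde O(n^2/\epsilon^2)$ if that is smaller. This is optimal up to logarithmic factors (Theorems 1 and 2).

Second, and mainly, we overcome bias without estimating it. For any bounded bias, two batches totalling $n^{O(\log(1/\epsilon))}$ customers give the engagement of *all* $n!$ rankings to within $\epsilon$ (Theorem 3). The bias functions need no parametric form and may be correlated with tastes and windows.

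Third, we show that this exponent has the right order, in both the accuracy and the strength of a small bias (Theorem 4 and Corollary 1).

We assume throughout that hooked customers view the whole assortment. Our algorithms search over rankings and do not run in polynomial time. We do not settle the case of unbounded bias.

### 1.1. Related Literature

**Connections to Product Ranking:** Asadpour et al. (2020) give the optimal offline factor $1-1/e$ for a submodular generalization of the FPS model. Table 1 lists the learning guarantees. The earlier algorithms need less feedback than ours and tolerate any bias, but they compete with a fraction of the optimum.

| | Fraction of optimum | Guarantee | Polynomial time |
|---|---|---|---|
| FPS | $1/(2+\alpha)$, fixed $\alpha>0$ | $\tilde O(n^3/\epsilon^2)$ customers | yes |
| Niazadeh et al. (2021) | $1/2$ | regret $\tilde O(n^{5/3}T^{2/3})$ | yes |
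| Wan et al. (2023), with a dummy product | $1-1/e$ | regret $\tilde O(n^{10/3}T^{2/3})$ | yes |
| This paper, no bias | $1$ | $\tilde\Theta(n\min\{n,1/\epsilon\}/\epsilon^2)$ customers | no |
| This paper, bounded bias | $1$ | $n^{\Theta(\log(1/\epsilon))}$ customers | no |

**Table 1** Learning Guarantees with Hidden, Correlated Windows

**Connections to Learning Algorithms:** The exact optimum is learnable in cascade and position-based models, where it sorts products by popularity (Kveton et al. 2015, Lagrée et al. 2016). Work on diverse rankings and submodular bandits mostly uses the $1-1/e$ benchmark, from Radlinski et al. (2008) to the $\sqrt T$ bounds of Pasteris et al. (2024) and Nikolaou and Terzi (2026).

The closest work is Simchowitz et al. (2016), who seek the exactly optimal set of $k$ items with feedback on those items only. They show that a hidden parity forces about $\binom nk$ trials, with a gap exponentially small in $k$. They ask whether low-order statistics can avoid this cost at moderate gaps. Theorem 4 adapts their construction, and Theorem 3 gives a positive answer when biased later clicks are available.

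**Connections to Exploration and Extrapolation:** Choosing an exploration distribution by a minimax argument follows Dudík et al. (2011). Theorem 2 hides small improvements in a flat objective, as in Kleinberg and Leighton (2003). Recovering a quantity from low-order information by polynomial or complex-analytic methods appears in approximate inclusion–exclusion (Linial and Nisan 1990), population recovery (Moitra and Saks 2013), and partition functions (Barvinok 2016). Our weights are those of classical Euler summation. Population recovery assumes a known noise channel, whereas our distortion is unknown and depends on the customer and her history.

## 2. Model

There are $n\ge2$ products, labeled by $[n]$. A ranking is a permutation written as a list $\pi=(\pi_1,\dots,\pi_n)$, and $\pi_{<r}$ is the set of its first $r-1$ products. For a nonempty set $C$, let $r_\pi(C)$ be the first position at which $\pi$ shows a product of $C$.

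Customers have independent types $\theta=(p,f,k)$ drawn from an unknown distribution $\mathcal D$. Here $k\in[n]$ is the first impression window and $p_l$ is the intrinsic click probability of product $l$. A customer scans the ranking in order. If she has so far clicked on the set $\chi$, she clicks on $l$ with probability
$$q_l(\chi)=p_l+f_l(\chi),\qquad f_l(\emptyset)=0.$$
She leaves if she makes no click in the first $k$ positions. Otherwise she is hooked and scans the entire ranking. The retailer sees her clicks and nothing else.

For a given type and ranking, write $M_r=\prod_{l\in\pi_{<r}}(1-p_l)$. The hook probability is
$$H(\pi)=\sum_{r=1}^n\mathbb E\big[\mathbb 1\{k\ge r\}\,M_r\,p_{\pi_r}\big],\qquad H^*=\max_\pi H(\pi).$$

**DEFINITION 1.** For $B\ge1$, an instance is *$B$-bounded* if every type satisfies, for all $l$ and $\chi$,
$$(1-p_l)^B\le 1-q_l(\chi)\le(1-p_l)^{1/B}.\tag{1}$$
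It is *unbiased* if it is 1-bounded.

By Bernoulli's inequality, (1) implies
$$p_l/B\le q_l(\chi)\le Bp_l.\tag{2}$$

Let $N^*(n,\epsilon,B)$ be the least $N$ for which some algorithm, using at most $N$ customers, returns $\pi$ with $H(\pi)\ge H^*-\epsilon$ with probability at least $0.9$ on every $B$-bounded instance. The algorithm may know $B$ and may choose rankings adaptively. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the inverse failure probability $1/\delta$.

### 2.1. Model Discussion

**Bounded Bias:** Condition (1) says that past clicks rescale the click intensity $-\ln(1-p_l)$ by a factor between $1/B$ and $B$. It holds in a logit click model whenever past clicks shift utilities by at most $\ln B$. It also holds with $B=2b$ if all click probabilities are at most $1/2$ and past clicks change them by at most a factor $b$. Within these limits it allows fatigue, substitution, complementarity and random skipping. It does exclude clicks on products of zero intrinsic interest.

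Without any bound, the choice $q_l(\chi)=0$ for $\chi\neq\emptyset$ erases all later clicks. FPS use the unbiased case, with hooked customers viewing all products, in their main Wayfair simulations.

**Computation:** The offline problem contains maximum coverage, even without bias (FPS, Proposition 1). An algorithm with our guarantees and running time polynomial in $n$ and $1/\epsilon$ would therefore imply NP $\subseteq$ BPP.

## 3. Online Assortment Ranking with Unbiased Clicks

Both of our algorithms explore around a few *anchor* rankings. For a tuple $\Sigma$ of rankings, define the family of *uncovered* sets
$$\mathcal A(\pi,\Sigma)=\{C\ne\emptyset:\ r_\pi(C)>r_\sigma(C)\text{ for all }\sigma\in\Sigma\}.$$
A customer who likes an uncovered set waits longer under $\pi$ than under any anchor, so the anchors do not test her patience far enough.

**LEMMA 1.** *If $\pi$ and the $m$ entries of $\Sigma$ are independent and identically distributed rankings, then $\Pr(C\in\mathcal A(\pi,\Sigma))\le1/(m+1)$ for every set $C$.*

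In an unbiased instance, a customer is equivalent to a pair $(L,k)$, where the liked set $L$ contains each $l$ independently with probability $p_l$. If she is hooked, she clicks on exactly $L$.

Suppose an anchor shows her first liked product at position $r$. Then its cyclic rotations show that product first at each of the positions $1,\dots,r$. Algorithm 1 uses these rotations to test her patience.

---

**Algorithm 1: Rotation Algorithm**

Set $K=\min\{n,\lceil1/\epsilon\rceil\}$, $J=\lceil\log_2(1/\epsilon)\rceil+2$, $\bar m=2^{J-2}$, $x_0=1/(2J\bar m)$ and $h(r)=\lceil r/K\rceil$. The sample sizes $N_1,N_2$ are given in Appendix A.

1. Show uniformly random rankings to $N_1$ customers. Let $\hat Q(\mathcal A)$ be the fraction whose click set lies in a family $\mathcal A$.
2. For each $m\in\{1,2,4,\dots,\bar m\}$, choose a distribution $\tau_m$ over $m$-tuples that minimizes $\max_\pi\mathbb E_{\Sigma\sim\tau_m}\hat Q(\mathcal A(\pi,\Sigma))$. Let $\nu_m$ be the law of a random entry of $\Sigma\sim\tau_m$. Let $\nu$ be the equal mixture of these $J-1$ laws and the uniform law.
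3. To each of $N_2$ customers, show a uniformly random cyclic rotation of a fresh $\sigma\sim\nu$. Let $w(L,s)$ be the probability that such a ranking first meets $L$ at position $s$. Let $F(L,r)=\Pr_{\sigma\sim\nu}(r_\sigma(L)\ge r)$.
4. For a customer hooked at position $s$ with click set $L$, put $r=r_\pi(L)$ and
$$X_\pi=\frac{\mathbb 1\{r-h(r)<s\le r,\ F(L,r)\ge x_0\}}{h(r)\,w(L,s)}.$$
For other customers put $X_\pi=0$. Let $\hat\pi$ maximize the sample mean of $X_\pi$.
5. If $K=n$, return $\hat\pi$. Otherwise, for each $a\in[K]$, form $\hat\pi^a$ by moving the products in positions congruent to $a$ modulo $K$ to the end. Show each $\hat\pi^a$ to $\lceil\epsilon^{-2}\ln(6K/\delta)\rceil$ customers and return the one that hooks the most.

---

**THEOREM 1.** *Let $\epsilon,\delta\in(0,1/2]$. On every unbiased instance, Algorithm 1 uses $\tilde O(n\min\{n,1/\epsilon\}/\epsilon^2)$ customers and, with probability at least $1-\delta$, returns $\pi$ with $H(\pi)\ge H^*-29\epsilon$.*

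The near-linear dependence on $n$ comes from a cancellation. The contribution of positions near $r$ is estimated with variance about $nK/r$. It depends only on the first $O(r)$ products, so the union bound costs only a factor of about $r\log n$. All proofs are in Appendix A.

**THEOREM 2.** *For $n\ge21$ and $\epsilon\le1/1600$, we have $N^*(n,\epsilon,1)=\Omega(n\min\{n,1/\epsilon\}/\epsilon^2)$.*

## 4. Online Assortment Ranking with Biased Clicks

Now let $B>1$. The click set is no longer the liked set, and treating it as such can leave an error that does not vanish with more data.

### 4.1. Extrapolation Algorithm

For $i\notin S$, the *probe* $(S,i)$ is the ranking that shows $S$ first, then $i$, and then all other products in increasing order of label. For $C\ni i$ disjoint from $S$, let $P(S,i,C)$ be the probability that this probe produces the click set $C$. For a ranking $\pi$ and a nonempty set $C$, put $r=r_\pi(C)$ and define
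$$P_\pi(C)=P(\pi_{<r},\pi_r,C),\qquad P^0_\pi(C)=P(\emptyset,\pi_r,C).$$
Then $H(\pi)=\sum_CP_\pi(C)$. We show that uncovered sets contribute little to this sum and that the other terms can be extrapolated from the anchors.

Set
$$\xi=\tfrac14\Big(\frac\epsilon8\Big)^B,\quad m=\Big\lceil\frac2\xi\Big(\frac{2B}\xi\Big)^{B^2}\Big\rceil,\quad\kappa=1-\frac1{B^2},\quad\rho=\frac{2\kappa}{1+\kappa^2},\quad t=\Big\lceil\frac{\ln\frac{8Bm}{\epsilon(1-\rho)}}{\ln(1/\rho)}\Big\rceil.$$
Define
$$U(\pi,\Sigma)=\sum_{C\in\mathcal A(\pi,\Sigma)}P^0_\pi(C).$$
This quantity involves only the $n$ probes $(\emptyset,i)$, so it is easy to estimate.

**LEMMA 2 (Coverage).** *On a $B$-bounded instance:*

*(a) If $U(\pi,\Sigma)\le4\xi$, then $\sum_{C\in\mathcal A(\pi,\Sigma)}P_\pi(C)\le\epsilon/4$.*

*(b) If $\pi$ and the $m$ entries of $\Sigma$ are independent and identically distributed, then $\mathbb E\,U(\pi,\Sigma)\le\xi$.*

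Next take sets $R,S$ of equal size. List $R\setminus S=\{a_1,\dots,a_d\}$ and $S\setminus R=\{b_1,\dots,b_d\}$ in increasing order. For $I\subseteq[d]$, let $R_I$ be $R$ with $a_j$ replaced by $b_j$ for each $j\in I$. Define
$$c_{d,j}=\sum_{h=j}^t(-1)^{h-j}\binom{d-j}{h-j}\Pr\big(\mathrm{Bin}(t,1-\kappa\rho)\ge h\big).$$

**LEMMA 3 (Extrapolation).** *On a $B$-bounded instance, for every $i\notin R\cup S$,*
$$\sum_{\substack{C\ni i\\ C\cap(R\cup S)=\emptyset}}\Big|P(S,i,C)-\sum_{|I|\le t}c_{d,|I|}P(R_I,i,C)\Big|\le\frac{\rho^{t+1}}{1-\rho}\,\mathbb E\Big[p_i\prod_{l\in S}\Big(1-\frac{p_l}{2B}\Big)\Big].$$

Lemma 3 is the central step. The prefixes $R$ and $S$ may differ in order $n$ products, yet probes with at most $t$ exchanges predict the response to $S$, with an error that does not depend on $n$.

The reason is that a product left out of the prefix still appears further down the page, where the customer can decline it under bias. Moving it into the prefix replaces a biased rejection by an unbiased one, which is a controlled perturbation. Exchanging products in pairs keeps the position of $i$ fixed, so the unknown window affects all these probes equally.

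---

**Algorithm 2: Extrapolation Algorithm**

1. Show the probe $(\emptyset,i)$, with $i$ uniformly random, to each of $\lceil(n/\xi)^2\ln(4(n!)^{m+1}/\delta)\rceil$ customers. Let $\hat U(\pi,\Sigma)$ be $n$ times the fraction whose click set $C$ lies in $\mathcal A(\pi,\Sigma)$ and satisfies $\pi_{r_\pi(C)}=i$.
2. While some ranking is unassigned, choose the $m$-tuple $\Sigma$ for which the most unassigned $\pi$ have $\hat U(\pi,\Sigma)\le3\xi$. Set $\Sigma(\pi)=\Sigma$ for these $\pi$. The entries of the chosen tuples are the anchors.
3. Let $\mathcal E$ consist of all probes $(S',i)$ such that $S'$ is within $t$ exchanges of $\sigma_{<r}$ for some anchor $\sigma$ and $r\in[n]$. Show a uniformly random probe from $\mathcal E$ to each of $\lceil8m^2n^{6t+8}\epsilon^{-2}\ln(4\,n!/\delta)\rceil$ customers.
4. For a customer shown $(S',i)$ with nonempty click set $C\notin\mathcal A(\pi,\Sigma(\pi))$, put $r=r_\pi(C)$ and $S=\pi_{<r}$. Put $R=\sigma_{<r}$ for the first $\sigma\in\Sigma(\pi)$ with $r_\sigma(C)\ge r$. If $i=\pi_r$ and $S'=R_I$ with $|I|\le t$, set $Y_\pi=|\mathcal E|\,c_{d,|I|}$. In all other cases set $Y_\pi=0$.
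5. Let $\hat H(\pi)$ be the sample mean of $Y_\pi$. Return a maximizer of $\hat H$.

---

**THEOREM 3.** *Let $B>1$ and $\epsilon,\delta\in(0,1/2]$. On every $B$-bounded instance, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$|\hat H(\pi)-H(\pi)|\le\epsilon\quad\text{for all rankings }\pi,$$
*so its output is within $2\epsilon$ of the optimum. It uses $n^{O(B^7\ln(1/\epsilon))}\ln(1/\delta)$ customers. If $B=1+\beta$ with $\beta\le1/2$, it uses*
$$n^{O\left(1+\frac{\ln(1/\epsilon)}{\ln(1/\beta)}\right)}\,\epsilon^{-O(1)}\ln(1/\delta)$$
*customers. All implied constants are absolute.*

Because every ranking is evaluated, the retailer can impose constraints such as sponsored positions afterwards, without new experiments.

### 4.2. Lower Bound

**THEOREM 4.** *If $0<\beta\le1$, $1\le k\le n$ and $\epsilon<(\beta/6)^k$, then $N^*(n,\epsilon,1+\beta)\ge0.9\binom nk-1$.*

The proof places a weak parity dependence on $k$ products and lets the bias erase it from all later clicks. Together the four theorems give the following characterization.

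**COROLLARY 1.** *Let $\epsilon\le1/1600$ and $n\ge\max\{21,\ln^2(1/\epsilon)\}$. Uniformly over $0<\beta\le1/2$,*
$$\ln N^*(n,\epsilon,1+\beta)=\Theta\Big(\ln\frac n\epsilon+\frac{\ln n\,\ln(1/\epsilon)}{\ln(1/\beta)}\Big).$$
*For every fixed $B>1$, $N^*(n,\epsilon,B)=n^{\Theta(\ln(1/\epsilon))}$.*

**REMARK 1.** The proof of Theorem 4 also shows that a retailer who records only first clicks needs $0.9\binom nk-1$ customers when $\epsilon<2^{-k}$, even without bias. Theorem 1 is therefore impossible without the later clicks.

### 4.3. Regret Analysis

Regret over $T$ customers is $TH^*$ minus the expected number of hooked customers. Showing the learned ranking for the rest of the season gives sublinear regret against the optimum itself.

**COROLLARY 2.** *On unbiased instances, regret $\tilde O(\min\{n^{1/4}T^{3/4},\,n^{2/3}T^{2/3}\})$ is achievable. For each fixed $B>1$, there is $c_B>0$ such that regret $O(T^{1-c_B/\ln n}\ln T)$ is achievable on $B$-bounded instances. For no fixed $B>1$ and $c>0$ is regret $\mathrm{poly}(n)\,T^{1-c}$ achievable.*

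## 5. Conclusion

When hooked customers browse the assortment and their click bias is bounded, the factors $1/2$ and $1-1/e$ are not limits on what a retailer can learn. At fixed accuracy, the optimal ranking takes nearly linearly many customers without bias and polynomially many with it. The bias functions, which play no role in the guarantees of FPS, determine the exponent.

Algorithm 2 has large constants and is not proposed as a practical method. Finding the sharp dependence on large $B$ is one open problem. Another is unbounded bias, which is equivalent to observing first clicks only. We do not know whether polynomially many customers suffice there at every fixed accuracy.

## Appendix A: Proofs

**Proof of Lemma 1.** The empty set is never uncovered. For nonempty $C$, the $m+1$ first positions of $C$ are exchangeable, and at most one is strictly larger than all the others. □

**Proof of Theorem 1.**

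*Anchors.* Let $Q(\mathcal A)=\mathbb E\hat Q(\mathcal A)$. Against any distribution of $\pi$, drawing the entries of $\Sigma$ from that same distribution gives $\mathbb E_{\pi,\Sigma}\hat Q(\mathcal A(\pi,\Sigma))\le1/m$, by Lemma 1. By the minimax theorem, $\tau_m$ attains this bound against every $\pi$.

If $Q(\mathcal A)\ge1/m$, the Chernoff bound gives $\Pr(\hat Q(\mathcal A)<Q(\mathcal A)/2)\le e^{-N_1/(8m)}$. Take
$$N_1=\big\lceil8\bar m\ln\big(3J(n!)^{\bar m+1}/\delta\big)\big\rceil,$$
which is $\tilde O(n/\epsilon^2)$ because $1/\epsilon\le\bar m<2/\epsilon$. With probability at least $1-\delta/3$, we have $Q\le2\hat Q+1/m$ on every family $\mathcal A(\pi,\Sigma)$, for all tuple sizes $m$ used. Condition on such an outcome of Step 1. Then
$$\mathbb E_{\Sigma\sim\tau_m}Q(\mathcal A(\pi,\Sigma))\le3/m\quad\text{for all }\pi.\tag{3}$$

*Exploration probabilities.* Fix $\pi$. For a customer with $L\neq\emptyset$, write $r=r_\pi(L)$ and $F=F(L,r)$. Let $\mathcal R$ be the event $\{L\ne\emptyset,\ k\ge r/2\}$, and let $\mathcal L_m=\{L\neq\emptyset:F<1/(2Jm)\}$. We claim that
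$$\Pr(\mathcal R,\ L\in\mathcal L_m)\le24/m.\tag{4}$$

Let $L\in\mathcal L_m$. Each of the $J$ components of $\nu$ gives the event $r_\sigma(L)\ge r$ probability less than $1/(2m)$. Apply this to $\nu_m$ and take a union bound over the entries of $\Sigma\sim\tau_m$. It follows that $L\in\mathcal A(\pi,\Sigma)$ with probability at least $1/2$, so (3) gives $Q(\mathcal L_m)\le6/m$.

Now apply it to the uniform component. A uniform ranking meets $L$ in its first $r-1$ positions with probability at least $1/2$. If $k\ge r/2$, two sets of $k$ positions cover these positions, so the first $k$ positions meet $L$ with probability at least $1/4$. Hence $Q(\mathcal L_m)\ge\Pr(\mathcal R,L\in\mathcal L_m)/4$, which proves (4).

Take $m=\bar m$ in (4), and then split the values of $F$ into dyadic ranges. This gives
$$\Pr(\mathcal R,F<x_0)\le24\epsilon,\qquad\mathbb E\frac{\mathbb 1\{\mathcal R,F\ge x_0\}}F\le2J+\sum_{m=1,2,4,\dots,\bar m/2}4Jm\cdot\frac{24}m\le96J^2.\tag{5}$$

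*Mean of the estimator.* If $r_\sigma(L)\ge s$, rotating $\sigma$ to the left by $r_\sigma(L)-s$ places puts the first product of $L$ at position $s$. Thus $w(L,s)\ge F/n$ for all $s\le r$. Given $(L,k)$ with $F\ge x_0$, the mean of $X_\pi$ is the fraction of integers $s\in(r-h(r),r]$ with $k\ge s$. Writing $H^+(\pi)=\Pr(L\ne\emptyset,\ k>r-h(r))$, we obtain from (5)
$$H(\pi)-24\epsilon\le\mathbb EX_\pi\le H^+(\pi).\tag{6}$$

*Concentration.* Since $K\ge2$, we have $r-h(r)+1=r-\lfloor(r-1)/K\rfloor\ge r/2$. So $X_\pi=0$ outside $\mathcal R$.

Let $\ell=\lfloor\log_2n\rfloor+1$. For $0\le j<\ell$, put $X_{\pi,j}=X_\pi\mathbb 1\{2^j\le r<2^{j+1}\}$. On this range $h(r)\ge2^j/K$, so (5) gives
$$0\le X_{\pi,j}\le\frac{nK}{2^jx_0}\le\frac{4JnK}{2^j\epsilon},\qquad\mathbb EX_{\pi,j}^2\le\frac{nK}{2^j}\,\mathbb E\frac{\mathbb 1\{\mathcal R,F\ge x_0\}}F\le\frac{96J^2nK}{2^j}.$$
The variable $X_{\pi,j}$ depends on $\pi$ only through its positions below $2^{j+1}$. There are thus at most $n^{2^{j+1}}$ distinct such variables.

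By Bernstein's inequality and a union bound, some $N_2=O(nKJ^2\ell^2\epsilon^{-2}\ln(n/\delta))$ makes all their sample means accurate to $\epsilon/\ell$, for all $j$, with probability at least $1-\delta/3$. Summing over $j$ and using (6) gives $H^+(\hat\pi)\ge H^*-26\epsilon$.

*Final step.* If $K=n$, then $h\equiv1$ and $H^+=H$. Otherwise $1/K\le\epsilon$. Unless $r\equiv a\pmod K$, the product at position $r$ of $\hat\pi$ appears in $\hat\pi^a$ at position at most $r-h(r)+1$. The average of $H(\hat\pi^a)$ over $a$ is therefore at least $(1-1/K)H^+(\hat\pi)\ge H^*-27\epsilon$. By Hoeffding's inequality, the final comparison loses at most $2\epsilon$ with probability at least $1-\delta/3$. □

**Proof of Theorem 2.** Set $K=\min\{n-1,\lfloor1/(80\epsilon)\rfloor\}\ge20$, $\Delta=20\epsilon\le1/(4K)$ and $h=\lfloor(n-1)/K\rfloor$. Then $hK\ge n/2$. Divide positions $2,\dots,hK+1$ into $K$ consecutive blocks of length $h$. Give each product $i$ an independent, uniformly random hidden block $b_i\in[K]$.

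Each customer likes exactly one uniformly random product $i$. Her window satisfies
$$\Pr(k\ge r\mid i)=\tfrac12-b\Delta+\Delta\,\mathbb 1\{b=b_i\}\quad\text{for }r\text{ in block }b.$$
This probability is 1 at $r=1$ and 0 after the last block. It is nonincreasing in $r$, so it defines a valid window distribution. Then $H(\pi)$ equals a constant plus $\Delta Z(\pi)/n$, where $Z(\pi)$ counts the products placed in their hidden blocks.

Fix $h$ disjoint groups of $K$ products. For each $b$, each group contains a product with hidden block $b$ with probability at least $1-1/e$. Placing one such product per group in block $b$ shows that
$$\mathbb E\max_\pi Z(\pi)\ge(1-1/e)hK\ge0.3n.$$

Consider an algorithm that uses $N\le nK/(1100\Delta^2)$ customers, and reveal to it each customer's liked product after her visit. Fix $i$ and the other hidden blocks. Let $\mathbb P_b$ be the law of the run when $b_i=b$, and let $\mathbb P_0$ be the law when the indicator term for $i$ is deleted. Let $N_b$ count the displayed rankings with $i$ in block $b$.

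The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and here $y\in[1/4,1/2]$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{16\Delta^2}{3n}\,\mathbb E_0N_b.$$
Since $\sum_bN_b\le N$, Pinsker's and Jensen's inequalities give
$$\frac1K\sum_b\mathbb P_b(\text{the output places }i\text{ in block }b)\le\frac1K+\sqrt{\frac{8N\Delta^2}{3nK}}\le0.1.$$
The expected loss of the output is thus at least $0.2\Delta=4\epsilon$. No ranking loses more than $\Delta$, so an algorithm that succeeds with probability $0.9$ has expected loss at most $\epsilon+0.1\Delta=3\epsilon$. Hence $N^*(n,\epsilon,1)>nK/(1100\Delta^2)$. □

**Notation for Subsequent Proofs.** Fix a type $\theta$ and a product $i$. For $C\ni i$ and $l\ne i$, put $q_l^C=q_l(\{i\}\cup\{c\in C:c<l\})$. For $V$ disjoint from $C$, put
$$G_V(C)=\prod_{l\in C\setminus\{i\}}q_l^C\prod_{l\notin V\cup C}(1-q_l^C).$$
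This is the law of the click set of a customer who has clicked on $i$ and then scans the other products outside $V$ in label order. In particular, it sums to one over the sets $C\ni i$ disjoint from $V$.

For $S\subseteq V$ and such a set $C$, the probability of $C$ under the probe $(S,i)$, conditional on $\theta$, is
$$P_\theta(S,i,C)=\mathbb 1\{k>|S|\}\;p_i\,G_V(C)\prod_{l\in S}(1-p_l)\prod_{l\in V\setminus S}(1-q_l^C).\tag{7}$$

For $0<a\le1$ we have $M_r^a-M_{r+1}^a\ge a\,p_{\pi_r}M_r^a$. Telescoping gives, for every $\eta>0$,
$$\sum_{r:\,M_r<\eta}p_{\pi_r}M_r^a\le\eta^a/a.\tag{8}$$

**Proof of Lemma 2.** Fix $\theta$, $\pi$ and $\Sigma$. For a position $r$, let $i=\pi_r$, $S=\pi_{<r}$ and $\mathcal A_r=\{C\in\mathcal A(\pi,\Sigma):r_\pi(C)=r\}$. Let $g_r$, $W_r$ and $U_r$ be the sums over $C\in\mathcal A_r$ of $G_S(C)$, $P_\theta(S,i,C)$ and $P_\theta(\emptyset,i,C)$, respectively. Then $g_r\le1$. By (1) and (7) with $V=S$,
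$$W_r\le p_iM_rg_r,\qquad p_iM_r^Bg_r\le U_r\le p_iM_r^{1/B}g_r.\tag{9}$$

(a) Let $\eta=\epsilon/8$. By (8), the positions with $M_r<\eta$ contribute at most $\eta$ to $\sum_rW_r$. At the other positions, (9) gives $W_r\le\eta^{1-B}U_r$. Averaging over $\theta$ and using $4\xi=\eta^B$,
$$\sum_{C\in\mathcal A(\pi,\Sigma)}P_\pi(C)\le\eta+\eta^{1-B}U(\pi,\Sigma)\le\epsilon/4.$$

(b) Let $\eta=(\xi/2B)^B$. By (8) and (9), the positions with $M_r<\eta$ contribute at most $B\eta^{1/B}=\xi/2$ to $\sum_rU_r$.

For the other positions, take independent uniform variables $\omega_l\in[0,1]$ and define
$$L^+=\{l:\omega_l\le1-(1-p_l)^B\}.$$
The law of $L^+$ depends only on $\theta$. Generate $C\sim G_S$ by clicking on $l$ when $\omega_l$ is at most its current click probability. By (1), $C\subseteq\{i\}\cup(L^+\setminus S)$.

Among the sets that contain $i$ and avoid $S$, membership in $\mathcal A_r$ means meeting $\sigma_{<r}$ for every $\sigma\in\Sigma$. This property is preserved by adding products. Hence
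$$g_r\le\Pr\big(\{i\}\cup(L^+\setminus S)\in\mathcal A_r\big).$$
The event on the right depends only on the $\omega_l$ with $l\notin S\cup\{i\}$. It is thus independent of the event $\{i\in L^+,\ L^+\cap S=\emptyset\}$, which has probability at least $p_iM_r^B$. The intersection of these two events is $\{L^+\in\mathcal A_r\}$, so
$$p_iM_r^Bg_r\le\Pr(L^+\in\mathcal A_r).$$
For $M_r\ge\eta$, (9) now gives $U_r\le p_ig_r\le\eta^{-B}\Pr(L^+\in\mathcal A_r)$. Summing over $r$,
$$\sum_rU_r\le\xi/2+\eta^{-B}\Pr\big(L^+\in\mathcal A(\pi,\Sigma)\big).$$
Average over $\theta$, $\pi$ and $\Sigma$. By Lemma 1, the last term becomes at most $\eta^{-B}/(m+1)\le\xi/2$. □

**Proof of Lemma 3.**

*An extrapolation formula.* Let $\Omega$ be the complex disk $|z-1/2|\le1/(2\kappa)$. For a polynomial $\Phi(z)=\sum_h\phi_hz^h$, define the linear functional
$$\Lambda\Phi=\sum_{h\le t}\phi_h\Pr\big(\mathrm{Bin}(t,1-\kappa\rho)\ge h\big).$$
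We claim that
$$|\Phi(1)-\Lambda\Phi|\le\frac{\rho^{t+1}}{1-\rho}\max_\Omega|\Phi|.\tag{10}$$

Let $\psi(x)=(1-\kappa\rho)x/(1-\kappa\rho x)$. This is the generating function of the time of the first success in independent trials with success probability $1-\kappa\rho$. The coefficients of $\psi^h$ up to degree $t$ therefore sum to the probability of at least $h$ successes in $t$ trials. So $\Lambda\Phi$ is the sum of the Taylor coefficients of $\Phi\circ\psi$ up to degree $t$.

Since $\kappa(2-\kappa\rho)=\rho$, we have
$$\kappa\,(2\psi(x)-1)=\frac{\rho x-\kappa}{1-\kappa\rho x}.$$
The right side has modulus at most one when $|\rho x|\le1$. Thus $\psi$ is analytic on the disk $|x|\le1/\rho$ and maps it into $\Omega$. By Cauchy's estimate, the coefficient of $x^h$ in $\Phi\circ\psi$ has modulus at most $\rho^h\max_\Omega|\Phi|$. As $\rho<1$ and $\psi(1)=1$, summing over $h>t$ proves (10).

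*The interpolating polynomial.* Fix $\theta$ and a set $C\ni i$ disjoint from $V=R\cup S$. Define
$$\Phi(z)=\sum_{I\subseteq[d]}z^{|I|}(1-z)^{d-|I|}P_\theta(R_I,i,C).$$
Then $\Phi(1)=P_\theta(S,i,C)$, and expanding $(1-z)^{d-|I|}$ gives $\Lambda\Phi=\sum_{|I|\le t}c_{d,|I|}P_\theta(R_I,i,C)$. All the sets $R_I$ have size $|S|$, so (7) yields the factorization
$$\Phi(z)=\mathbb 1\{k>|S|\}\;p_i\,G_V(C)\prod_{l\in R\cap S}(1-p_l)\prod_{j=1}^d\varphi_j(z),$$
where
$$\varphi_j(z)=(1-z)(1-p_{a_j})(1-q^C_{b_j})+z\,(1-p_{b_j})(1-q^C_{a_j}).$$

*Each factor is a contraction on $\Omega$.* Drop the index $j$ and set
$$u=p_a+(1-p_a)q_b^C,\qquad v=p_b+(1-p_b)q_a^C,\qquad y=p_a+p_b-p_ap_b.$$
Then $\varphi(z)=1-(1-z)u-zv$. By (2), both $u$ and $v$ lie in $[y/B,\min\{1,By\}]$.

The real diameter of $\Omega$ is $[-\alpha,1+\alpha]$, where $\alpha=1/(2(B^2-1))$. At its left endpoint, $\varphi(-\alpha)=1-(1+\alpha)u+\alpha v$, so
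$$\varphi(-\alpha)\le1-(1+\alpha)\frac yB+\alpha By=1-\frac y{2B},\qquad\varphi(-\alpha)\ge-\alpha(u-v)\ge-\alpha\Big(B-\frac1B\Big)y=-\frac y{2B}.$$
Since $y/(2B)\le1/2$, we get $|\varphi(-\alpha)|\le1-y/(2B)$. Exchanging $u$ and $v$ gives the same bound at $1+\alpha$.

The map $\varphi$ is affine with real coefficients. It sends $\Omega$ to the disk whose diameter joins these two real values. Hence $|\varphi|\le1-y/(2B)\le1-p_b/(2B)$ on $\Omega$.

Multiplying the factors,
$$\max_\Omega|\Phi|\le p_i\,G_V(C)\prod_{l\in S}\Big(1-\frac{p_l}{2B}\Big).$$
Apply (10), sum over $C$ using $\sum_CG_V(C)=1$, and average over $\theta$. □

**Proof of Theorem 3.**

*Anchors.* The estimate $\hat U(\pi,\Sigma)$ is an average of independent variables in $[0,n]$ with mean $U(\pi,\Sigma)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat U-U|\le\xi$ for all $(n!)^{m+1}$ pairs. Condition on such an outcome of Step 1.

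Apply Lemma 2(b) to the uniform distribution over the unassigned rankings. Some tuple $\Sigma$ has average $U(\pi,\Sigma)\le\xi$ over these rankings. At least half of them then have $U\le2\xi$, and hence $\hat U\le3\xi$. So Step 2 chooses at most $\log_2(n!)+1\le n^2$ tuples, and $U(\pi,\Sigma(\pi))\le4\xi$ for every $\pi$.

There are at most $mn^2$ anchors, $n$ prefixes per anchor, $n^{2t}$ sets within $t$ exchanges of a prefix, and $n$ choices of $i$. Thus $|\mathcal E|\le mn^{2t+4}$.

*Mean of the estimator.* Fix $\pi$. Group the nonempty sets $C\notin\mathcal A(\pi,\Sigma(\pi))$ by the pair $(r,\sigma)$ that Step 4 selects. Each set in a group contains $\pi_r$ and avoids both $S=\pi_{<r}$ and $R=\sigma_{<r}$. All probes $(R_I,\pi_r)$ with $|I|\le t$ belong to $\mathcal E$.

Such a set $C$ contributes $\sum_{|I|\le t}c_{d,|I|}P(R_I,\pi_r,C)$ to $\mathbb EY_\pi$, and it contributes $P(S,\pi_r,C)$ to $H(\pi)$. There are at most $m$ groups for each $r$. Lemma 3 for these groups and Lemma 2(a) for the uncovered sets give
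$$|\mathbb EY_\pi-H(\pi)|\le\frac\epsilon4+\frac{m\rho^{t+1}}{1-\rho}\,\mathbb E\sum_rp_{\pi_r}\prod_{l\in\pi_{<r}}\Big(1-\frac{p_l}{2B}\Big)\le\frac\epsilon4+\frac{2Bm\rho^{t+1}}{1-\rho}\le\frac\epsilon2.$$
The second inequality holds because the sum telescopes to at most $2B$. The third is the choice of $t$.

*Concentration.* We have $|c_{d,j}|\le(d+1)^t\le n^t$, so $|Y_\pi|\le mn^{3t+4}$. By Hoeffding's inequality and the sample size in Step 3, with probability at least $1-\delta/2$ we have $|\hat H(\pi)-\mathbb EY_\pi|\le\epsilon/2$ for all $\pi$. This proves the accuracy claim.

*Number of customers.* The total is at most $n^{6t}(nm/\xi)^{O(1)}\ln(1/\delta)$, and $\ln(m/\xi)=O(B^3\ln(1/\epsilon))$. Also
$$\ln\frac1\rho\ge1-\rho=\frac{(1-\kappa)^2}{1+\kappa^2}\ge\frac1{2B^4}.$$
Hence $t=O(B^7\ln(1/\epsilon))$, which gives the first bound.

Now let $B=1+\beta\le3/2$. Then $m/\xi=\epsilon^{-O(1)}$ and $\rho\le\min\{4\beta,0.85\}$. So $\ln(1/\rho)=\Omega(\ln(1/\beta))$ and $t=O(1+\ln(1/\epsilon)/\ln(1/\beta))$, which gives the second bound. □

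**Proof of Theorem 4.** Let $b=\beta/3$ and let $A$ be a set of $k$ products. Every customer has window $k$ and a sign vector $s\in\{\pm1\}^n$, drawn uniformly subject to $\prod_{l\in A}s_l=-1$. Set
$$p_l=(1-bs_l)/2,\qquad q_l(\chi)=1/2\quad\text{for }\chi\ne\emptyset.$$
Condition (1) with $B=1+\beta$ reads $2^{-\beta}\le1\pm b\le2^{\beta/(1+\beta)}$. It holds because $2^{-\beta}\le1-\beta/2$ and $2^{\beta/(1+\beta)}\ge1+(\beta\ln2)/2$.

A ranking whose first $k$ products form the set $S$ fails to hook with probability
$$2^{-k}\,\mathbb E\prod_{l\in S}(1+bs_l)=2^{-k}\big(1-b^k\mathbb 1\{S=A\}\big).$$
As $\epsilon<(b/2)^k$, an $\epsilon$-optimal ranking must have $S=A$.

The clicks depend on $s$ only through its coordinates in $S$, and these are independent and uniform when $S\ne A$. In that case the clicks have the same law as in the null instance, which has window $k$ and all click probabilities equal to $1/2$.

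Couple the run of an algorithm to its run on the null instance until it first displays $A$ on top. It can succeed only if $A$ is one of the at most $N+1$ top sets displayed or returned in the null run. For uniformly random $A$, this has probability at most $(N+1)/\binom nk$, which proves the theorem.

For Remark 1, take $b=1$ and no bias. The first click still depends only on the signs in $S$, so the same argument applies. □

**Proof of Corollary 1.** The upper bounds follow from Theorem 3 with accuracy $\epsilon/2$. Since $N^*$ is nondecreasing in $B$, the proof of Theorem 2 gives $N^*\ge n/(22000\epsilon^2)$. Hence $\ln N^*=\Omega(\ln(n/\epsilon))$.

Let $x=\ln(1/\epsilon)/\ln(6/\beta)$, which is at least $\ln(1/\epsilon)/(4\ln(1/\beta))$. If $x<4$, the previous bound suffices. Otherwise apply Theorem 4 with $k=\lceil x\rceil-1$. Then $3x/4\le k\le\sqrt n$, so $\binom nk\ge n^{k/2}$ and $\ln N^*=\Omega(x\ln n)$.

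For fixed $B>1$, take $\beta=\min\{B-1,1/2\}$ in the lower bound. □

**Proof of Corollary 2.** A learning phase of $N$ customers with $\delta=1/T$ gives regret at most $N+O(\epsilon T)+1$. In Theorem 1, take $\epsilon=(n/T)^{1/4}$ or $\epsilon=(n^2/T)^{1/3}$. In Theorem 3, $N\le\epsilon^{-C\ln n}\ln T$ for a constant $C=C(B)$, and we take $\epsilon=T^{-1/(1+C\ln n)}$. If a chosen $\epsilon$ exceeds $1/2$, the corresponding bound is trivial.

Conversely, suppose an algorithm has regret at most $R$. By Markov's inequality, a uniformly random one of its displayed rankings is within $10R/T$ of the optimum with probability at least $0.9$. Regret $\mathrm{poly}(n)\,T^{1-c}$ would thus give $N^*(n,\epsilon,B)\le\mathrm{poly}(n/\epsilon)$, contradicting Corollary 1. □
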